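\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\newcommand{\Cz}{\mathbb{C}_0^{n\times n}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sims}{\stackrel{\mathsf{s}}{\sim}}
\newcommand{\simw}{\stackrel{\mathsf{w}}{\sim}}
\newcommand{\simp}{\stackrel{\mathsf{p}}{\sim}}

\begin{document}

\title[A short convergence proof for the complex Jacobi method]{A short convergence proof for the complex Jacobi method under generalized serial strategies}
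\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hari and Begovi\'c Kova\v{c} proved that, under a generalized serial pivot strategy, a fixed number of cycles of the complex Jacobi method contracts the off-norm $S(\cdot)$ of Hermitian matrices uniformly, provided that the cosines of the rotation angles are at least $\nu>0$ in modulus. We give a short, self-contained proof of this theorem in its general form for Jacobi operators. For matrices of order $n$ the proof gives the explicit bound $S^2(A')\leq(1-\nu^{(n-1)(n-2)})S^2(A)$. We also show that three cycles suffice for every strategy in the class, and we recover the global convergence of the Cholesky-Jacobi method under these strategies.
\end{abstract}

\maketitle

\section{Introduction}

Starting from a Hermitian matrix $A$ of order $n\geq2$, the complex Jacobi method generates the matrices
\begin{equation}\label{process}
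A^{(0)}=A,\qquad A^{(k+1)}=U_k^*A^{(k)}U_k,\quad k\geq0.
\end{equation}
The rotation $U_k$ agrees with the identity except at the intersection of the rows and columns $i_k$ and $j_k$, where it has the submatrix
\begin{equation}\label{rotation}
\hat U_k=\begin{bmatrix}\cos\phi_k&-e^{\imath\alpha_k}\sin\phi_k\\ e^{-\imath\alpha_k}\sin\phi_k&\cos\phi_k\end{bmatrix}.
\end{equation}
Its angles are such that $A^{(k+1)}$ has a zero at position $(i_k,j_k)$. Progress is measured by the off-norm
\[
S(X)=\|\Omega(X)\|_F,\qquad \Omega(X)=X-\diag(X).
\]

Forsythe and Henrici~\cite{FH} proved convergence under the row- and column-cyclic strategies when the cosines stay away from zero. Henrici and Zimmermann~\cite{HZ} described a cycle of the real method by a linear operator and estimated its norm, and Hari~\cite{H86} carried such operators over to complex matrices. Further orderings were treated in~\cite{Han,Naz,SS}. Hari and Begovi\'c Kova\v{c} introduced the class of generalized serial strategies in~\cite{HB17}. In~\cite[Theorem~3.6 and Corollary~3.7]{HB} they proved that under these strategies the complex Jacobi operators, and hence the complex Jacobi method, contract the off-norm uniformly. That result has since been applied to the Eberlein method~\cite{BP} and extended to complex block methods~\cite{BH24}, again with the help of the theory from~\cite{HB17}.

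In this paper we give a simpler proof of their theorem. If the strategy is generalized serial and $|\cos\phi_k|\geq\nu>0$ for all $k$, we obtain
\begin{equation}\label{gamma}
S^2(A')\leq\gamma_{n,\nu}S^2(A),\qquad \gamma_{n,\nu}=1-\nu^{(n-1)(n-2)}.
\end{equation}
As in~\cite{HB}, $A'$ is the iterate after $d+1$ cycles, where $d$ is the number of shifts used to construct the strategy. A separate argument shows that one can always take $d\leq2$. The constant in~\eqref{gamma} is the one that the product-of-cosines estimate of~\cite{HZ} gives for the real serial method. For $n\geq3$ it is smaller than the recursively defined constant of~\cite{HB}.

We keep from~\cite{HB17,HB} the induction on $n$, in which the last column is split off. The difficulty is that the rotations belonging to that column mix it with the leading submatrix. In~\cite{HB} this is handled by expanding each pivot element, estimating the cross terms, and bounding a piecewise defined function of the share of the off-norm that lies in the leading submatrix. We avoid these three steps by estimating $\cJ\cJ^*$, where $\cJ$ is the operator of one cycle. The last rotations then have to be examined only on matrices \emph{whose leading submatrix is zero}, and there they merely multiply the future pivot elements by cosines. This way of combining two contractions is similar in spirit to the estimate of Smith, Solmon and Wagner~\cite{SSW} for products of projections. The passage to the other orderings, for which~\cite{HB} refers to earlier papers, is proved here in a few lines. Only elementary linear algebra and analysis are assumed.

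Section~\ref{sec:method} contains the definitions and the basic properties of Jacobi operators. In Section~\ref{sec:conv} we prove the main result, Theorem~\ref{tm:main}, whose core consists of Lemma~\ref{lm:column} and Theorem~\ref{tm:column}. The two applications given in~\cite{HB}, to Jacobi-type processes and to the Cholesky-Jacobi method, are derived in Subsection~\ref{sec:type} and Section~\ref{sec:cj}.

\section{The method and its pivot strategies}\label{sec:method}

Let $\cP_n=\{(i,j)\mid 1\leq i<j\leq n\}$ and $N=n(n-1)/2$. We regard $(j,i)$ as another name for the pair $(i,j)$. For a given pivot pair $(i,j)$, the \emph{pivot submatrix} $\hat X$ of a matrix $X$ is its $2\times2$ principal submatrix with indices $i,j$.

In one step of~\eqref{process} we have $\hat A\hat U=\hat U\diag(a_{ii}',a_{jj}')$, where the primes mark the new elements. If $\cos\phi\neq0$, the diagonal entries of this equation give
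\begin{equation}\label{diagchange}
|a_{ii}'-a_{ii}|=|a_{jj}'-a_{jj}|=|a_{ij}|\,|\tan\phi|.
\end{equation}

An \emph{ordering} is a sequence $\cO$ that contains each pair from $\cP_n$ exactly once. The cyclic strategy $I_{\cO}$ takes its pivot pairs by running through $\cO$ repeatedly, and each run is a \emph{cycle}. For finite sequences of pairs, $[\cO_1,\cO_2]$ denotes concatenation, $\cO^m$ is the concatenation of $m$ copies of $\cO$, and $\cO^{\leftarrow}$ is $\cO$ read backwards. We use the relations from~\cite{HB17,HB}.

\begin{Definition}
Let $\cO$ and $\cO'$ be finite sequences of pairs from $\cP_n$. We write
\begin{itemize}
\item[(i)] $\cO\sim\cO'$ (equivalence) if $\cO'$ arises from $\cO$ by repeatedly interchanging two adjacent pairs that are disjoint, that is, have no common index;
\item[(ii)] $\cO\sims\cO'$ (shift) if $\cO=[\cO_1,\cO_2]$ and $\cO'=[\cO_2,\cO_1]$;
\item[(iii)] $\cO\simw\cO'$ (weak equivalence) if a finite chain of equivalences and shifts leads from $\cO$ to $\cO'$;
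\item[(iv)] $\cO\simp\cO'$ (permutation equivalence) if $\cO'$ arises from $\cO$ by renaming the indices with a permutation of $\{1,\ldots,n\}$.
\end{itemize}
\end{Definition}

\subsection{Annihilators and Jacobi operators}

Let $\Cz$ be the space of complex matrices of order $n$ with zero diagonal, equipped with the Frobenius inner product. Adjoints of operators and the operator norm $\|\cdot\|_2$ refer to this inner product.

An \emph{elementary plane matrix} with pivot pair $(i,j)$ is a nonsingular matrix that agrees with the identity outside its pivot submatrix. If such a matrix $U$ is unitary, then $|u_{ii}|=|u_{jj}|$, and we call this number the \emph{cosine} of $U$. For the rotation~\eqref{rotation} it equals $|\cos\phi_k|$. Let $\cN_{ij}$ be the orthogonal projection on $\mathbb{C}^{n\times n}$ that replaces all four elements of the pivot submatrix by zeros.

\begin{Definition}
For a unitary elementary plane matrix $U$ with pivot pair $(i,j)$, the Jacobi annihilator $\cR_{ij}(U)$ is the operator on $\Cz$ given by
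\[
\cR_{ij}(U)X=\cN_{ij}(U^*XU).
\]
For a sequence $\cO=(i_1,j_1),\ldots,(i_m,j_m)$ and $0<\nu\leq1$, let $\mathfrak{J}_{\cO}^{\nu}$ be the set of Jacobi operators
\[
\cJ=\cR_{i_mj_m}(U_m)\cdots\cR_{i_1j_1}(U_1)
\]
in which every $U_k$ has cosine at least $\nu$. Put $\rho_\nu(\cO)=\sup\{\|\cJ\|_2\mid\cJ\in\mathfrak{J}_{\cO}^{\nu}\}$.
\end{Definition}

The matrix $U^*\diag(A)U$ is diagonal outside its pivot submatrix. Therefore
\begin{equation}\label{link}
\cR_{ij}(U)\,\Omega(A)=\cN_{ij}\big(\Omega(U^*AU)\big),\qquad A\in\mathbb{C}^{n\times n}.
\end{equation}
If $U$ is a rotation and the off-diagonal elements are listed in a vector of length $2N$, then~\eqref{link} is the defining relation of~\cite[Definition~2.3]{HB}. So our operators include those of~\cite{HB}, with the same norms. For the Jacobi method, \eqref{link} becomes
\begin{equation}\label{step}
\Omega(A^{(k+1)})=\cR_{i_kj_k}(U_k)\,\Omega(A^{(k)}).
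\end{equation}

\begin{Lemma}\label{lm:basic}
Jacobi annihilators have the following properties.
\begin{itemize}
\item[(i)] $\|\cR_{ij}(U)X\|_F^2=\|X\|_F^2-|x_{ij}|^2-|x_{ji}|^2$ for $X\in\Cz$. In particular, $\|\cR_{ij}(U)\|_2\leq1$.
\item[(ii)] $\cR_{ij}(U)^*=\cR_{ij}(U^*)$.
\item[(iii)] Annihilators with disjoint pivot pairs commute.
\end{itemize}
\end{Lemma}

\begin{proof}
The map $X\mapsto U^*XU$ is a unitary operator on $\mathbb{C}^{n\times n}$ with adjoint $X\mapsto UXU^*$. If $(p,q)$ equals $(i,j)$ or is disjoint from it, this operator maps the kernel of $\cN_{pq}$ onto itself, so it commutes with $\cN_{pq}$. The case $(p,q)=(i,j)$ gives (i) and (ii). The disjoint case gives (iii), because the two projections commute with each other and so do the two plane matrices.
\end{proof}

The next proposition collects the known rules for passing from one ordering to another (cf.~\cite{Han,SS,HB17}).

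\begin{Proposition}\label{prop:rules}
Let $\cO,\cO'$ be finite sequences of pairs and let $0<\nu\leq1$.
\begin{itemize}
\item[(i)] If $\cO\sim\cO'$, $\cO'=\cO^{\leftarrow}$ or $\cO\simp\cO'$, then $\rho_\nu(\cO^m)=\rho_\nu((\cO')^m)$ for all $m\geq1$.
\item[(ii)] If $\cO\simw\cO'$ by a chain with $d$ shifts, then $\rho_\nu(\cO^{d+1})\leq\rho_\nu(\cO')$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Each of the three relations passes to $m$th powers, so let $m=1$. By Lemma~\ref{lm:basic}, equivalent sequences have the same Jacobi operators, and reversal replaces the operators by their adjoints. Renaming the indices conjugates the operators by the isometry $X\mapsto PXP^T$, where $P$ is a permutation matrix. The matrices $U$, $U^*$ and $PUP^T$ all have the same cosine.

(ii) If $\cO=[\cO_1,\cO_2]$ and $\cO'=[\cO_2,\cO_1]$, then $\cO^{m+1}=[\cO_1,(\cO')^m,\cO_2]$. Since annihilators have norm at most one, $\rho_\nu(\cO^{m+1})\leq\rho_\nu((\cO')^m)$. Apply this inequality at each shift of the chain, and (i) at each equivalence.
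\end{proof}

\section{Convergence under the generalized serial strategies}\label{sec:conv}

The class $\cC_c^{(n)}$ of \emph{column-wise orderings with permutations} consists of the orderings $[\cO_2,\cO_3,\ldots,\cO_n]$ in which $\cO_j$ lists the pairs $(1,j),\ldots,(j-1,j)$ in an arbitrary order. We begin with the last group $\cO_n$. Let $\cQ$ be the orthogonal projection on $\Cz$ that keeps the last row and column and replaces all other elements by zeros.

\begin{Lemma}\label{lm:column}
Let $\cO_n$ list the pairs $(1,n),\ldots,(n-1,n)$ in any order, let $0<\nu\leq1$, and let $\cK\in\mathfrak{J}_{\cO_n}^{\nu}$. Then
\[
\|\cK\cQ\|_2^2\leq1-\nu^{2(n-2)}.
\]
\end{Lemma}

\begin{proof}
After renaming the indices $1,\ldots,n-1$ we have $\cK=\cR_{n-1,n}(U_{n-1})\cdots\cR_{1n}(U_1)$. Let $c_k$ be the $(n,n)$ element of $U_k$, so that $|c_k|\geq\nu$. Apply the factors of $\cK$, one at a time, to a matrix $X$ with $X=\cQ X$.

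Let $k<r<n$. Step $k$ replaces the element at $(r,n)$ by $c_k$ times itself plus a multiple of the element at $(r,k)$. The latter is zero, because it is zero in $X$ and no earlier step involves the index $r$ or $k$. Thus step $k$ multiplies the element at $(r,n)$ by $c_k$. In the same way it multiplies the element at $(n,r)$ by $\bar c_k$. This determines the two elements removed in step $r$, and Lemma~\ref{lm:basic}(i) gives
\[
\|X\|_F^2-\|\cK X\|_F^2=\sum_{r=1}^{n-1}|c_1\cdots c_{r-1}|^2\big(|x_{rn}|^2+|x_{nr}|^2\big)\geq\nu^{2(n-2)}\|X\|_F^2.\qedhere
\]
\end{proof}

\begin{Theorem}\label{tm:column}
Let $\cO\in\cC_c^{(n)}$, $0<\nu\leq1$ and $\cJ\in\mathfrak{J}_{\cO}^{\nu}$. Then
\[
\|\cJ\|_2^2\leq\gamma_{n,\nu}=1-\nu^{(n-1)(n-2)}.
\]
\end{Theorem}

\begin{proof}
For $n=2$ we have $\cJ=0$. Let $n\geq3$, assume the theorem for order $n-1$, and put $\eta=\nu^{(n-2)(n-3)}$. Write $\cJ=\cK\cL$, where $\cK$ is the product of the $n-1$ annihilators of the last column. Every factor of $\cL$ comes from a matrix $U=\diag(V,1)$ and acts by
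\[
\cR_{ij}(U)\begin{bmatrix}Y&x\\ y^*&0\end{bmatrix}=\begin{bmatrix}\cR_{ij}(V)Y&V^*x\\ y^*V&0\end{bmatrix}.
\]
Hence $\cL$ is the orthogonal direct sum of a unitary operator on the range of $\cQ$ and, on the kernel of $\cQ$, a Jacobi operator of an ordering from $\cC_c^{(n-1)}$. Let $\cI$ be the identity operator and $\preceq$ the positive semidefinite order. By the induction hypothesis,
\[
\cL\cL^*\preceq(1-\eta)(\cI-\cQ)+\cQ=(1-\eta)\cI+\eta\cQ.
\]
Therefore $\cJ\cJ^*\preceq(1-\eta)\cK\cK^*+\eta(\cK\cQ)(\cK\cQ)^*$. Using $\|\cK\|_2\leq1$ and Lemma~\ref{lm:column}, we obtain
\[
\|\cJ\|_2^2\leq(1-\eta)+\eta\big(1-\nu^{2(n-2)}\big)=1-\nu^{(n-1)(n-2)}.\qedhere
\]
\end{proof}

\subsection{Serial orderings with permutations and their generalization}

The renaming $i\mapsto n+1-i$ turns $\cC_c^{(n)}$ into the class $\cC_r^{(n)}$ of \emph{row-wise orderings with permutations}. The orderings from these two classes, together with their reverses, make up the class $\cC_{sp}^{(n)}$ of \emph{serial orderings with permutations}.

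\begin{Definition}[\cite{HB17,HB}]
An ordering $\cO$ and its strategy $I_{\cO}$ are generalized serial, written $\cO\in\cC_{sg}^{(n)}$, if there are orderings $\cO'$ and $\cO''$ such that
\begin{equation}\label{chain}
\cO\simp\cO'\simw\cO''\quad\text{or}\quad\cO\simw\cO'\simp\cO'',\qquad\cO''\in\cC_{sp}^{(n)}.
\end{equation}
\end{Definition}

We can now prove the main result. It is~\cite[Theorem~3.6]{HB} with an explicit constant. The orderings from $\cC_{sp}^{(n)}$ are covered by the case $d=0$.

\begin{Theorem}\label{tm:main}
Let $\cO\in\cC_{sg}^{(n)}$, and let the weak equivalence in~\eqref{chain} be given by a chain with $d$ shifts. If $0<\nu\leq1$ and $\cJ_1,\ldots,\cJ_{d+1}\in\mathfrak{J}_{\cO}^{\nu}$, then
\[
\|\cJ_1\cJ_2\cdots\cJ_{d+1}\|_2\leq\sqrt{1-\nu^{(n-1)(n-2)}}<1.
\]
\end{Theorem}

\begin{proof}
The norm of the product is at most $\rho_\nu(\cO^{d+1})$. In both cases of~\eqref{chain}, Proposition~\ref{prop:rules} gives $\rho_\nu(\cO^{d+1})\leq\rho_\nu(\cO'')$. Up to renaming and reversal, $\cO''$ belongs to $\cC_c^{(n)}$. So $\rho_\nu(\cO'')^2\leq\gamma_{n,\nu}$ by Proposition~\ref{prop:rules}(i) and Theorem~\ref{tm:column}.
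\end{proof}

\begin{Corollary}\label{cor:main}
Let $\cO$ and $d$ be as in Theorem~\ref{tm:main}. Apply the Jacobi method with the strategy $I_{\cO}$ to a Hermitian matrix $A$, and suppose that $|\cos\phi_k|\geq\nu>0$ for all $k$. Then the matrix $A'$ reached after $d+1$ cycles satisfies~\eqref{gamma}, and $A^{(k)}$ converges to a diagonal matrix. In particular, if all $\phi_k$ lie in $[-\pi/4,\pi/4]$, then
\[
S^2(A')\leq\big(1-2^{-(n-1)(n-2)/2}\big)S^2(A).
\]
\end{Corollary}

\begin{proof}
The bound~\eqref{gamma} follows from~\eqref{step} and Theorem~\ref{tm:main}, and the last assertion is the case $\nu=1/\sqrt2$. The sequence $S(A^{(k)})$ is nonincreasing, and~\eqref{gamma} applies to each successive group of $d+1$ cycles. Hence $\sum_kS(A^{(k)})<\infty$. By~\eqref{diagchange}, step $k$ changes a diagonal element by at most $S(A^{(k)})/\nu$, so the diagonal converges as well.
\end{proof}

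For comparison, let $g_n$ be the constant constructed in the proof of~\cite[Theorem~3.1]{HB}. The recursion there implies $1-g_3\leq\nu^2/4$ and $1-g_n\leq\frac12\nu^{2(n-2)}(1-g_{n-1})$ for $n\geq4$. Thus $1-\gamma_{n,\nu}\geq2^{n-1}(1-g_n)$ for $n\geq3$.

\subsection{The number of cycles}

The proof of the main theorem is complete, and this subsection is a supplement to it. The counting argument below is familiar from the reorientation of graphs by turning sources into sinks (cf.~\cite{Pre}).

\begin{Proposition}\label{prop:two}
Any two weakly equivalent orderings of $\cP_n$ are joined by a chain with at most two shifts. Consequently, for every $\cO\in\cC_{sg}^{(n)}$, Theorem~\ref{tm:main} and Corollary~\ref{cor:main} hold with $\min\{d+1,3\}$ in place of $d+1$.
\end{Proposition}

\begin{proof}
Call two distinct pairs \emph{neighbours} if they share an index. Two orderings in which all neighbours have the same relative order are equivalent. Indeed, one can be sorted into the other by interchanging only adjacent pairs that are in the wrong relative order, and these are disjoint.

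Take a chain from $\cO$ to $\cO'$ and split each shift into moves that carry the first pair to the end. Let $h(e)$ be the number of such moves of the pair $e$. Suppose that $e$ and $f$ are neighbours and that $e$ precedes $f$ in $\cO$. Their relative order changes exactly when one of them is moved to the end, and only the one in front can be moved. So they are moved alternately, starting with $e$, and
\begin{equation}\label{height}
h(e)-h(f)=\begin{cases}0,&\text{if $e$ precedes $f$ in $\cO'$,}\\ 1,&\text{otherwise.}\end{cases}
\end{equation}
Two disjoint pairs $(i,j)$ and $(p,q)$ have the common neighbour $(i,p)$. Hence $\max h-\min h\leq2$.

For $t=0,1,2$, let $\cO_t$ be the possibly empty subsequence of $\cO$ on which $h=t+\min h$. By~\eqref{height} and the first paragraph, $\cO\sim[\cO_2,\cO_1,\cO_0]$ and $\cO'\sim[\cO_0,\cO_1,\cO_2]$. Also by~\eqref{height}, no pair from $\cO_0$ is a neighbour of a pair from $\cO_2$. Therefore
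\[
\cO\sim[\cO_2,\cO_1,\cO_0]\sims[\cO_1,\cO_0,\cO_2]\sim[\cO_1,\cO_2,\cO_0]\sims[\cO_0,\cO_1,\cO_2]\sim\cO'.\qedhere
\]
\end{proof}

\subsection{Jacobi-type processes}\label{sec:type}

The operator bound also applies when the transformations are only asymptotically unitary. The following is~\cite[Theorem~3.8]{HB}, and we give a condensed form of the perturbation argument used there.

\begin{Theorem}\label{tm:type}
Let $H^{(k+1)}=F_k^*H^{(k)}F_k$, $k\geq0$, be a bounded sequence of Hermitian matrices, where the $F_k$ are elementary plane matrices whose pivot pairs $(i_k,j_k)$ follow a generalized serial strategy. Suppose that $F_k-U_k\to0$ for some unitary matrices $U_k$, and that $\liminf_{k}|(F_k)_{i_ki_k}|>0$. Then $S(H^{(k)})\to0$ if and only if $h_{i_kj_k}^{(k+1)}\to0$.
\end{Theorem}

\begin{proof}
Necessity is clear, so assume that $h_{i_kj_k}^{(k+1)}\to0$. Since $F_k^*F_k\to I_n$, we may take for $U_k$ the unitary polar factor of $F_k$. It is an elementary plane matrix with pivot pair $(i_k,j_k)$, and for large $k$ its cosine is at least some fixed $\nu>0$.

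Put $X_k=\Omega(H^{(k)})$. We have $H^{(k+1)}-U_k^*H^{(k)}U_k\to0$ by boundedness, and $X_{k+1}-\cN_{i_kj_k}(X_{k+1})\to0$ by assumption. So~\eqref{link} gives
\[
X_{k+1}=\cR_{i_kj_k}(U_k)X_k+o(1).
\]
Let $d$ be as in Theorem~\ref{tm:main}. Any $L=(d+2)N$ consecutive steps contain $d+1$ consecutive full cycles. As annihilators have norm at most one, it follows that
\[
\|X_{k+L}\|_F\leq\sqrt{\gamma_{n,\nu}}\,\|X_k\|_F+o(1).
\]
The finite number $s=\limsup_k\|X_k\|_F$ thus satisfies $s\leq\sqrt{\gamma_{n,\nu}}\,s$, and $s=0$.
\end{proof}

\section{An application to the Cholesky-Jacobi method}\label{sec:cj}

Consider the problem $Ax=\lambda Bx$, where $A$ and $B$ are Hermitian and $B$ is positive definite. The Cholesky-Jacobi method, as described in~\cite[Section~4]{HB}, starts from $A^{(0)}=DAD$ and $B^{(0)}=DBD$ with $D=\diag(B)^{-1/2}$, and iterates
\[
A^{(k+1)}=Z_k^*A^{(k)}Z_k,\qquad B^{(k+1)}=Z_k^*B^{(k)}Z_k,\qquad Z_k=C_kU_k.
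\]
Let $(i,j)$ be the pivot pair of step $k$, $b_k=b_{ij}^{(k)}$ and $\beta_k=\sqrt{1-|b_k|^2}$. The elementary plane matrix $C_k$ has the pivot submatrix
\[
\frac1{\beta_k}\begin{bmatrix}\beta_k&-b_k\\0&1\end{bmatrix}\quad\text{if }a_{ii}^{(k)}\leq a_{jj}^{(k)},\qquad
\frac1{\beta_k}\begin{bmatrix}1&0\\-\bar b_k&\beta_k\end{bmatrix}\quad\text{otherwise}.
\]
The rotation $U_k$, with $|\phi_k|\leq\pi/4$, annihilates the pivot element of $C_k^*A^{(k)}C_k$. In both cases $\hat C_k^*\hat B^{(k)}\hat C_k=I_2$. Hence every $B^{(k)}$ has unit diagonal, and the step annihilates the pivot elements of both matrices.

The next result is~\cite[Theorem~4.1]{HB}. The first half of the proof follows that paper. In the second half, a standard argument with limit points replaces its eigenvalue perturbation estimates.

\begin{Theorem}
Let $A$ and $B$ be Hermitian, with $B$ positive definite. Under every generalized serial strategy, the Cholesky-Jacobi iterates satisfy $B^{(k)}\to I_n$ and $A^{(k)}\to\Lambda$, where $\Lambda$ is a diagonal matrix of the eigenvalues of the pair $(A,B)$.
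\end{Theorem}

\begin{proof}
Choose $\mu>0$ with $-\mu B\preceq A\preceq\mu B$. Congruences preserve these inequalities, and $B^{(k)}$ is positive definite with trace $n$. So $\|A^{(k)}\|_2\leq\mu\|B^{(k)}\|_2\leq\mu n$. Next, $\det B^{(k+1)}=\beta_k^{-2}\det B^{(k)}$. These positive determinants are nondecreasing and, by Hadamard's inequality, at most one. Hence $\beta_k\to1$, $C_k\to I_n$ and $Z_k-U_k\to0$. Since $\cos\phi_k\geq1/\sqrt2$, Theorem~\ref{tm:type} applies to both sequences and gives $S(A^{(k)})\to0$ and $B^{(k)}\to I_n$.

The polynomial $\det(\lambda B^{(k)}-A^{(k)})/\det B^{(k)}$ does not depend on $k$. Every limit point of $(A^{(k)})$ is therefore a diagonal matrix of the eigenvalues of $(A,B)$, and there are finitely many such matrices. Moreover, $C_k^*A^{(k)}C_k-A^{(k)}\to0$, so the pivot element annihilated by $U_k$ tends to zero. By~\eqref{diagchange} and $S(A^{(k)})\to0$, we get $A^{(k+1)}-A^{(k)}\to0$. Surround the limit points by disjoint closed balls. The bounded sequence $(A^{(k)})$ eventually stays in their union, and its steps eventually become too short to pass from one ball to another. So it has only one limit point, and it converges.
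\end{proof}

\end{document}
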